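# Extended ν-Support Vector Machine Loses Stability Where It Loses Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended ν-support vector classification (Eν-SVC) minimizes the conditional value-at-risk (CVaR) of the margin errors. Its training problem is convex for ν above a threshold $\overline\nu$ and non-convex below it. This threshold has been used to choose an optimization algorithm. We ask whether it also changes how much a single training sample matters. We consider $m$ samples of arbitrary bounded data with Gaussian feature noise, in dimension proportional to $m$. Above the threshold, one additional sample turns the classifier by an angle $O(m^{-1/2})$. Below it, we prove that one additional sample turns the classifier by a constant angle with constant probability, however large $m$ is. The reason is that the optimum has a distant competitor whose CVaR is larger only by order $1/m$, and this order is exact.

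## 1. Introduction

Soft-margin support vector classification (SVC) balances the size of the margin against the training errors (Cortes & Vapnik, 1995). Its solution depends little on any single sample (Bousquet & Elisseeff, 2002). This property, called stability, underlies leave-one-out analysis and makes retraining predictable.

In ν-SVC, the balance is set by a parameter ν that approximates the fraction of support vectors (Schölkopf et al., 2000). Small values of ν can give a trivial solution, and Perez-Cruz et al. (2003) introduced Eν-SVC to make these values usable. Takeda and Sugiyama (2008) identified the Eν-SVC objective as a CVaR. They showed that the problem is convex when the optimal CVaR is negative, that is, when ν exceeds a threshold $\overline\nu$. They also gave a finite algorithm for the global optimum on the other side.

The optimal CVaR passes continuously through $\overline\nu$. One might therefore expect the global optimum to behave alike on both sides, and only to be harder to compute on one of them. This paper examines that expectation through the following question: *is Eν-SVC still stable below $\overline\nu$?*

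Section 2 formulates the question and reviews earlier work. In Section 3, we show that Eν-SVC is stable in the convex range, and also whenever the dimension is negligible compared with the sample size. We then give the main result. If the dimension is proportional to the sample size, with however small a ratio, stability fails as soon as the optimal CVaR stays above any positive constant. For two Gaussian classes, we locate the transition explicitly.

Section 4 explains the mechanism. If the optimum had no distant competitor, we could calculate how many samples lie close to its margin. The result would be more than the dimension allows. Section 5 concludes, and the Appendix contains complete proofs.

## 2. Extended ν-Support Vector Classification

This section fixes the data model and the quantities to be studied.

### 2.1. Classification Problem

Let $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,m$, be i.i.d. copies of $(x,y)$, where $2\le n\le m$ and

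$$x=s+g,\qquad \|s\|\le R,\qquad g\sim N(0,I_n)\ \text{independent of }(s,y). \tag{1}$$

The law of the signal $s$ given $y$ is arbitrary and may depend on $m$. Any other fixed noise level reduces to (1) by rescaling. We fix $R$, the class probabilities $p_\pm$, and $\nu\in(0,2\min p_\pm)$.

Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. The letters $C,c$ denote positive constants that depend only on $\nu,R,p_\pm$ and may change from line to line.

### 2.2. Eν-SVC as CVaR Minimization

Eν-SVC outputs the classifier $\mathrm{sign}(\langle w,x\rangle+b)$ obtained from

$$\min_{\|w\|=1,\ b,\ \rho}\ -\nu\rho+\frac1m\sum_{i=1}^m\big[\rho-y_i(\langle w,x_i\rangle+b)\big]^+ . \tag{2}$$

For a unit vector $w$, let $\nu\phi(w)$ be the minimum of (2) over $b$ and $\rho$. Then $\phi(w)$ is the CVaR at the best bias, that is, the mean of the worst fraction ν of the margin errors (Takeda & Sugiyama, 2008).

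Let $w^*$ be the global minimizer and $\phi^*=\phi(w^*)$. We have $\phi^*<0$ for $\nu>\overline\nu$ and $\phi^*>0$ for $\nu<\overline\nu$, so we use $\phi^*$ to measure the distance from the threshold. Barbero et al. (2015) describe the two ranges geometrically.

The vector $w^*$ is almost surely unique (Appendix A). Ties in the other variables are broken lexicographically.

### 2.3. Two Measures of Stability

Add an independent sample $(x_0,y_0)$ from the same distribution, and solve Eν-SVC again with the same ν. If $w^{\rm new}$ is the new normal vector, the *jump* is

$$J:=\|w^{\rm new}-w^*\|.$$

The *runner-up gap* at distance $r$ is

$$G(r):=\min\{\phi(w)-\phi^*\ :\ \|w\|=1,\ \|w-w^*\|\ge r\}.$$

One sample has weight $1/m$ in (2), so $1/m$ is the scale against which $G(r)$ should be compared.

### 2.4. Earlier Results

Non-convexity alone does not cause instability. Caponnetto and Rakhlin (2006) showed that empirical risk minimization over a fixed Donsker class is stable without any convexity. Non-smooth empirical risks can have spurious local minima in fixed dimension (Wang et al., 2026), but this does not imply that the global minimum moves. In proportional dimension, leave-one-out analysis is well developed for convex problems (El Karoui et al., 2013).

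The closest work is in statistical physics. For the hinge loss with a fixed margin and random labels, non-rigorous replica calculations predict a glassy phase in the non-convex range (Majer et al., 1993; Franz et al., 2019). Franz et al. locate its onset where the number of samples on the margin reaches the dimension. That observation guides our proof. Recent preprints rigorously determine the limiting free energy, and the limiting gap and force laws, of related perceptron models (OpenAI, 2026a; 2026b). Such limits do not by themselves resolve the effect of one sample.

For spin glasses, distant near-optimal states and sensitivity to perturbations were proved by Chatterjee (2009) and Chen et al. (2018). Their energy tolerance diverges with the system size, which here would correspond to a tolerance much larger than $1/m$. Bounded energy gaps are known for the pure spherical $p$-spin model, by counting critical points (Subag & Zeitouni, 2017). We know of no earlier proof of a gap of order $1/m$, or of a constant jump, for a margin-based classifier on data such as (1).

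## 3. Stability of Eν-SVC

We first give the two situations in which Eν-SVC is stable, and then the main result.

### 3.1. Stability When $\nu>\overline\nu$

**Theorem 1** *If $\phi^*<0$, then $G(r)\ge|\phi^*|r^2/2$. If $\phi^*\le-\varepsilon$ w.h.p. for a fixed $\varepsilon>0$, then $J=O_P(m^{-1/2})$.*

This is the familiar effect of convexity, and we include it for comparison.

### 3.2. Stability When $n\ll m$

**Theorem 2** *On either side of $\overline\nu$, and for all $u,r>0$,*

$$P\Big(G(r)\le\frac um\Big)\le\frac{7u}{r^2}\sqrt{\frac nm}.$$

*Moreover, $J=O_P((n/m)^{1/4})$.*

Thus a constant jump requires $n$ to be proportional to $m$. Even then, the gap cannot be of smaller order than $1/m$.

### 3.3. Instability When $\nu<\overline\nu$

**Theorem 3** *There is a constant $C_0=C_0(\nu,R,p_\pm)$ with the following property. Suppose that $n/m\to\kappa>0$ and that $\phi^*\ge\varepsilon$ w.h.p. for a fixed $\varepsilon\in(0,1]$. Let $r=\exp(-C_0/(\kappa\varepsilon))$. Then*

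$$\lim_{u\to\infty}\ \limsup_{m\to\infty}\ P\Big(G(r)>\frac um\Big)=0 .$$

The distance $r$ depends neither on $m$ nor on the confidence level. By Theorems 1–3, the runner-up gap drops from order $1$ to order exactly $1/m$ when ν crosses the threshold. One sample can close such a gap.

**Theorem 4** *Under the assumptions of Theorem 3, for every $\eta>0$ there is $c_\eta>0$ such that the following holds for all large $m$. With probability at least $1-\eta$ over the training set,*

$$P(J\ge r/4\mid\text{training set})\ge c_\eta .$$

*On the same training sets, the old and new classifiers disagree on an independent test point with conditional probability at least $c_\eta$.*

The added sample is an ordinary draw from the data distribution. By exchangeability, the theorem also applies to deletion. In expectation, a constant fraction of the training samples have the property that removing that sample alone moves the normal vector by at least $r/4$.

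### 3.4. The Transition for Two Gaussian Classes

Let $p_\pm=1/2$, let $s=y\mu$ with $\|\mu\|=R>0$, and let $n/m\to\kappa>0$. For $Z\sim N(0,1)$, put

$$M(\nu):=\sup\Big\{E[aZ]-\sqrt{\nu^2R^2+\kappa E[a^2]}\Big\},$$

where the supremum is over random variables $a\in[0,1]$ with $E[a]=\nu$.

**Corollary 5** *Suppose that $M$ is positive somewhere, as it is for all small κ. Then $M$ has a unique zero $\nu_c\in(0,1)$. For every $\nu\in(\nu_c,1)$, we have $J=O_P(m^{-1/2})$. For every $\nu\in(0,\nu_c)$, the conclusions of Theorems 3 and 4 hold for some $r>0$.*

In this model, the population CVaR is a constant minus $\langle\mu,w\rangle$. It has a single local minimum on the sphere for every ν, so the instability comes entirely from sampling.

## 4. Counting the Samples on the Margin

In this section, we prove Theorem 3 by contradiction. We assume that the optimum is isolated, and then estimate in two ways the probability that a new sample lands on the margin. Adding one sample in this way is the cavity method (Mézard et al., 1987). The difficulty is to carry it out without convexity or a Hessian.

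### 4.1. Reformulation

Write $y_ix_i=\mu_i+g_i$, where $\|\mu_i\|\le R$ and $g_i\sim N(0,I_n)$ is independent of $(\mu_i,y_i)$. Put $k=\nu m$, $t_\pm=\rho\mp b$ and $\theta=(w,t_+,t_-)$. Multiplied by $m$, the objective (2) becomes

$$L(\theta)=\sum_{i=1}^m[h_i(\theta)]^+-\frac k2(t_++t_-),\qquad h_i(\theta):=t_{y_i}-\langle w,\mu_i+g_i\rangle .$$

Let $\theta^*$ be its minimizer, and let $F(w)=\min_{t_\pm}L=k\phi(w)$. The excess values are $\Delta(\theta)=L(\theta)-L(\theta^*)$ and $\Delta(w)=F(w)-F(w^*)$. The gain from re-optimizing under a linear perturbation $v\in\mathbb R^n$ is

$$\Psi(v):=\max_{\|w\|=1}\{\langle v,w-w^*\rangle-\Delta(w)\}\ \ge 0. \tag{3}$$

Put $c_0=(\min p_\pm-\nu/2)/2$. Call the training set *degenerate* if some class has fewer than $(\nu/2+c_0)m$ samples. This event is exponentially unlikely, and it includes the cases where (2) has no solution. On it we set $G=\infty$ and set all other quantities derived from the solution to zero.

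Let Ω be the event that the training set is non-degenerate and the matrix with rows $g_i$ has operator norm at most $3\sqrt m$. It holds w.h.p.

### 4.2. An Isolated Optimum

Fix $r$ smaller than a sufficiently small constant. **For the rest of this section, assume that $n/m\to\kappa>0$, that $\phi^*\ge\varepsilon$ w.h.p., and that $mG(r)$ is not $O_P(1)$.** Define

$$\Gamma:=\min\{\max(\Delta(w),\Delta(w'))\ :\ \|w-w'\|\ge2r\}.$$

**Lemma 6** *Along a subsequence, there are numbers $e_m\to\infty$, $e_m\le\log m$, such that the probability of $A:=\Omega\cap\{\Gamma>e_m\}$ has a positive limit and the following hold.*

*(a) Let $\widetilde F$ be a random continuous function on the sphere, and define $\widetilde\Gamma$ from it as Γ is defined from $F$. Suppose that w.h.p., up to an additive constant in $\widetilde F$, we have $|\widetilde F-F|\le\Delta/2+Y$ everywhere, with $Y=O_P(1)$. Then $A$ and $\{\widetilde\Gamma>e_m\}$ differ by an event of probability $o(1)$.*

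*(b) W.h.p. on $A$, every θ with $\Delta(\theta)\le e_m^{1/3}$ satisfies $\|w-w^*\|\le2r$ and $|t_\pm-t_\pm^*|\le Cr^{2/3}$.*

We work along this subsequence, and write $P_A$ and $E_A$ for conditioning on $A$. The notation $X=\mathcal O(\delta)$ means

$$\limsup_m E_A\min(|X|,1)\le C\delta .$$

The constants $C$ do not depend on $r$, κ, ε or $P(A)$.

### 4.3. Response to a New Sample

Let

$$\chi_0:=\frac1k\Big\langle w^*,\sum_{i=1}^m g_i\Big\rangle,\qquad \chi:=[\chi_0]^+ .$$

On Ω we have $|\chi_0|\le 3/\nu$.

**Lemma 7** *We have $\chi-\chi_0=\mathcal O(r^{1/2})$ and*

$$\sup_{|a|\le2}\Big|\Psi(ag_0)-\frac{\chi a^2}2\Big|=\mathcal O(r^{1/4}).$$

Thus an isolated optimum responds quadratically to a random force, although $L$ is piecewise linear. The proof uses the translation equivariance of the CVaR, by which the mean of the noise already acts on $w$ as an independent Gaussian force. This takes the place of stochastic stability in spin glass theory (Aizenman & Contucci, 1998).

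Now add sample $0$ while keeping $k$ fixed. Let $\theta^\circ$ minimize $L^\circ:=L+[h_0]^+$, and let $U:=\min L^\circ-\min L$. The margin violation of the new sample before retraining is $z:=h_0(\theta^*)$. Let $a^*$ attain

$$U_0:=\max_{0\le a\le1}\Big\{az-\frac{\chi a^2}{2}\Big\}.$$

**Lemma 8** *We have $U=U_0+\mathcal O(r^{1/8})$ and $h_0(\theta^\circ)=z-\chi a^*+\mathcal O(r^{1/16})$.*

In particular, retraining brings the new sample close to the margin whenever $0<z<\chi$.

### 4.4. Two Incompatible Counts

Let $\pi:=P_A(0<z<\chi)$. The dimension limits how many samples can be close to the margin, which gives an upper bound.

**Lemma 9** $\ \limsup\pi\le\kappa+C/\log(1/r)$.

The optimality conditions give a lower bound. This is the only place where the sign of the CVaR is used.

**Lemma 10** $\ \liminf\pi\ge\kappa(1+\nu\varepsilon)-Cr^{1/16}$.

Together, these lemmas imply $\nu\kappa\varepsilon\le C/\log(1/r)$. This is false for $r=\exp(-C_0/(\kappa\varepsilon))$ with $C_0$ large. Theorem 3 follows.

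## 5. Conclusions

In proportional dimension, the threshold at which Eν-SVC becomes non-convex is also the threshold at which a single sample starts to matter. The runner-up gap falls from order $1$ to order $1/m$, and the jump rises from $O(m^{-1/2})$ to a constant. This does not conflict with good generalization, since two accurate classifiers can disagree on many test points. It does mean that an analysis which treats leave-one-out solutions as asymptotically equal to the full solution cannot be carried below $\overline\nu$.

Our value of $r$ is very small, and we do not expect it to be sharp. The true size of the jump near the threshold remains open. So do the cases of non-Gaussian or correlated noise, and the stability of solutions found by local search.

## References

Aizenman, M., & Contucci, P. (1998). On the stability of the quenched state in mean-field spin-glass models. *Journal of Statistical Physics*, *92*, 765–783.

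Barbero, Á., Takeda, A., & López, J. (2015). Geometric intuition and algorithms for Eν-SVM. *JMLR*, *16*, 323–369.

Bousquet, O., & Elisseeff, A. (2002). Stability and generalization. *JMLR*, *2*, 499–526.

Caponnetto, A., & Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. *JMLR*, *7*, 2565–2583.

Chatterjee, S. (2009). Disorder chaos and multiple valleys in spin glasses. arXiv:0907.3381.

Chen, W.-K., Handschy, M., & Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. *Probability Theory and Related Fields*, *171*, 53–95.

Cortes, C., & Vapnik, V. (1995). Support-vector networks. *Machine Learning*, *20*, 273–297.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., & Yu, B. (2013). On robust regression with high-dimensional predictors. *PNAS*, *110*, 14557–14562.

Franz, S., Sclocchi, A., & Urbani, P. (2019). Critical jammed phase of the linear perceptron. *Physical Review Letters*, *123*, 115702.

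Majer, P., Engel, A., & Zippelius, A. (1993). Perceptrons above saturation. *Journal of Physics A*, *26*, 7405.

Mézard, M., Parisi, G., & Virasoro, M. A. (1987). *Spin glass theory and beyond*. World Scientific.

OpenAI (2026a). The free energy of the spherical random perceptron. Preprint, github.com/openai/math.

OpenAI (2026b). Microscopic jamming in the negative spherical perceptron. Preprint, github.com/openai/math.

Perez-Cruz, F., Weston, J., Hermann, D. J. L., & Schölkopf, B. (2003). Extension of the ν-SVM range for classification. *Advances in Learning Theory: Methods, Models and Applications* (pp. 179–196). IOS Press.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics 1206* (pp. 167–241). Springer.

Schölkopf, B., Smola, A., Williamson, R., & Bartlett, P. (2000). New support vector algorithms. *Neural Computation*, *12*, 1207–1245.

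Subag, E., & Zeitouni, O. (2017). The extremal process of critical points of the pure $p$-spin spherical spin glass model. *Probability Theory and Related Fields*, *168*, 773–820.

Takeda, A., & Sugiyama, M. (2008). ν-support vector machine as conditional value-at-risk minimization. *ICML*.

Thrampoulidis, C., Oymak, S., & Hassibi, B. (2015). Regularized linear regression: A precise analysis of the estimation error. *COLT*.

Wang, P., Díaz, M., & Jiang, L. (2026). Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.

## A. Preliminary Facts

**Bounded thresholds.** On Ω, we have $\sum_i\langle v,x_i\rangle^2\le Cm\|v\|^2$ for all $v$. Let $m_\pm$ be the class sizes. Then $L(\theta)$ differs by at most $Cm$ from

$$\sum_{y=\pm}\big(m_y[t_y]^+-kt_y/2\big)\ \ge\ cm(|t_+|+|t_-|).$$

Hence $|F|\le Cm$, and there is a constant $B$ such that

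$$L(\theta)\le F(w)+m\quad\Longrightarrow\quad|t_\pm|\le B. \tag{4}$$

We choose $B$ so that (4) also holds if $k$ is changed by $o(m)$ and a sample with $\|g_0\|\le2\sqrt m$ is added.

**Optimality conditions.** At a minimizer θ, the Lagrange multiplier rule gives $\lambda\in\mathbb R$ and $\alpha_i\in[0,1]$ with

$$\alpha_ih_i(\theta)=[h_i(\theta)]^+,\qquad\sum_{y_i=y}\alpha_i=\frac k2,\qquad-\sum_i\alpha_i(\mu_i+g_i)=\lambda w. \tag{5}$$

Consequently, for every θ′,

$$L(\theta')\ge\sum_i\alpha_ih_i(\theta')-\frac k2(t'_++t'_-)=\lambda\langle w',w\rangle. \tag{6}$$

Equality holds at θ, so $\lambda=\min L$. The same statements hold for $L^\circ$.

**Translation.** Let $\bar g=\frac1m\sum_{i=1}^mg_i$, $H=k\bar g$ and $\tau=\nu^2m$, so that $H\sim N(0,\tau I_n)$. Shifting both thresholds by $\langle w,\bar g\rangle$ gives

$$F(w)=F_0(w)-\langle H,w\rangle .$$

Here $F_0$ depends only on the triples $(y_i,\mu_i,g_i-\bar g)$, and is therefore independent of $H$.

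The function $\Phi(v):=\max_w\{\langle v,w\rangle-F_0(w)\}$ is convex and 1-Lipschitz. It is almost surely differentiable at $H$, so $w^*=\nabla\Phi(H)$ is unique. Moreover,

$$\Psi(v)=\Phi(H+v)-\Phi(H)-\langle v,w^*\rangle. \tag{7}$$

Since $H+ag_0$ has the law of $\sqrt{1+a^2/\tau}\,H$, we obtain

$$E\,\Psi(ag_0)\le\frac{a^2}{2\tau}E\|H\|\le\frac{a^2}{2\nu}\sqrt{\frac nm}. \tag{8}$$

Finally, (3) shows that Ψ is convex and 2-Lipschitz, and that

$$|\langle v,w-w^*\rangle|\le\tfrac12\Delta(w)+\tfrac12\max\Psi(\pm2v)\quad\text{for all }w, \tag{9}$$

$$\Delta(w)\le\Psi(2v)\quad\text{if $w$ attains }\Psi(v). \tag{10}$$

For (10), note that such a $w$ satisfies $\langle v,w-w^*\rangle\ge\Delta(w)$.

## B. Proofs of Theorems 1 and 2

The new solution minimizes $L+[h_0]^+-\frac\nu2(t_++t_-)$. Comparing it with $\theta^*$ and using (4), we have w.h.p.

$$\Delta(w^{\rm new})\le[h_0(\theta^*)]^++2B=O_P(1). \tag{11}$$

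If $\lambda=k\phi^*<0$, then (6) gives $\Delta(w)\ge|\lambda|\,\|w-w^*\|^2/2$. Together with (11), this proves Theorem 1.

If $G(r)\le u/m$, some $w$ at distance at least $r$ from $w^*$ has $\Delta(w)\le\nu u$. Take $a=\nu u/r$. For $Z\sim N(0,1)$,

$$E_{g_0}\Psi(ag_0)\ge\nu u\,E[Z-1]^+\ge\nu u/13 .$$

Markov's inequality and (8) give the first claim of Theorem 2. It follows that

$$P\big(J\ge K(n/m)^{1/4}\big)\le P\big(\Delta(w^{\rm new})>\nu u\big)+7u/K^2 .$$

By (11), choosing first $u$ and then $K$ large gives the second claim. ∎

## C. Proof of Theorem 4

Let $g\sim N(0,I_n)$. For any Borel set $\mathcal S$ and vector $v$, the Cauchy–Schwarz inequality applied to the likelihood ratio gives

$$P(g\in\mathcal S)\ge e^{-\|v\|^2}P(g+v\in\mathcal S)^2. \tag{12}$$

By Theorem 3 and (8), there is $K$ such that, for large $m$, the following hold together with probability at least $1-\eta$:

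- the event Ω occurs;
- $E_g\Psi(g)\le K$;
- some θ′ has $\Delta(\theta')\le K$ and $\|w'-w^*\|\ge r$.

Fix such a training set, and fix $(\mu_0,y_0)$. Let $v=(w'-w^*)/\|w'-w^*\|$, so that $\langle v,w'\rangle=-\langle v,w^*\rangle\ge r/2$.

Consider the shifted noise $g_0=g+Tv$, with $T$ independent of $m$. With probability at least $1/2$, we have $\Psi(g)\le4K$, $|\langle g,w'\rangle|\le2$, $|\langle g,w^*\rangle|\le2$ and $\|g_0\|\le2\sqrt m$. In that case,

$$h_0(\theta')\le B+R+2-Tr/2,$$

while every θ with $\|w-w^*\|<r/4$ and $|t_\pm|\le B$ satisfies

$$\Delta(\theta)+h_0(\theta)\ge Tr/4-B-R-2-4K .$$

Choose $T$ so that the first bound is negative and the second exceeds $K+2B$. Then θ′ is strictly better than every such θ in the new problem, so $J\ge r/4$. By (12), the unshifted noise gives $J\ge r/4$ and $\|g_0\|\le 2\sqrt m$ with probability at least $e^{-T^2}/4$.

On that event, both biases are bounded by $B$. Shift the noise of a test point by $C/r$ in the direction of $w^{\rm new}-w^*$. For $C$ large, the two classifiers then disagree with probability at least $1/2$. A second use of (12) completes the proof. ∎

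## D. Proof of Corollary 5

The function $M$ is concave, vanishes at $0$, and is negative near $1$. If it is positive somewhere, it therefore has a unique zero $\nu_c\in(0,1)$, and is positive on $(0,\nu_c)$ and negative beyond. The choice $a=1\{Z>R+1\}$ shows that it is positive somewhere for small κ. It remains to show that $\phi^*$ has the sign of $M(\nu)$ and stays away from zero. This is a standard Gaussian comparison.

We use the Gaussian min-max theorem (Thrampoulidis et al., 2015). Let $\mathbf G,\mathbf Z,\gamma$ have independent standard normal entries. For compact domains and continuous ψ, put

$$V=\min_w\max_\alpha\{\alpha^\top\mathbf Gw+\psi(w,\alpha)\},$$

$$V'=\min_w\max_\alpha\{\|w\|\langle\mathbf Z,\alpha\rangle+\|\alpha\|\langle\gamma,w\rangle+\psi(w,\alpha)\}.$$

Then $P(V<t)\le2P(V'\le t)$. If the domains are convex and ψ is convex-concave, then also $P(V>t)\le2P(V'\ge t)$.

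Condition on the labels. Let α range over the vectors in $[0,1]^m$ whose sum over each class is $k/2$, and let $\psi=-k\langle\mu,w\rangle$. With $w$ on the sphere and $\mathbf G$ having rows $-g_i$, linear programming duality gives $V=k\phi^*$.

Suppose that $M(\nu)>0$. By Jensen's inequality, we may restrict the supremum in $M$ to functions $a=a(Z)$. Take $\alpha_i=a(Z_i)$, adjusted by $o_P(m)$ in $\ell_1$ norm to satisfy the constraints. Then

$$\frac{V'}m\ge\frac{\langle\mathbf Z,\alpha\rangle-\big\|\,\|\alpha\|\gamma-k\mu\big\|}m\ \longrightarrow\ E[aZ]-\sqrt{\nu^2R^2+\kappa E[a^2]} .$$

Hence $\nu\phi^*\ge M(\nu)/2$ w.h.p.

Suppose that $M(\nu)<0$. Write the square root in $M$ as the maximum of $q_1\nu R+q_2\sqrt{\kappa E[a^2]}$ over $q\ge0$ with $\|q\|\le1$. The minimax theorem gives a unit vector $q\ge0$ such that, for all admissible $a$,

$$E[aZ]-q_1\nu R-q_2\sqrt{\kappa E[a^2]}\le M(\nu). \tag{13}$$

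Let $w$ range over the unit ball. In $V'$, choose $w=q_1\mu/R-q_2\gamma'/\|\gamma'\|$, where γ′ is the part of γ orthogonal to μ. Let $I$ be a uniformly random index. Given $\mathbf Z$, we can couple $Z_I$ to a standard normal $Z$ with $E|Z_I-Z|=o_P(1)$. For every α, the variable $a=\alpha_I$ is admissible, so (13) gives $V'/m\le M(\nu)+o_P(1)$.

Thus $V/m\le M(\nu)/2$ w.h.p. By homogeneity, a negative minimum over the ball is attained on the sphere. Hence $\nu\phi^*\le M(\nu)/2$ w.h.p. ∎

## E. Proof of Lemma 6

Of two points at distance at least $2r$, one is at distance at least $r$ from $w^*$. So $\Gamma\ge kG(r)$ on Ω, and Γ is not $O_P(1)$. Along a subsequence, Γ converges in law on $[0,\infty]$ to a limit with mass $p>0$ at infinity. If $e_m\to\infty$ slowly enough, then

$$P(A)\to p,\qquad P\big(\sqrt{e_m}<\Gamma\le e_m^2\big)\to0. \tag{14}$$

**(a)** The hypothesis gives $|\min\widetilde F-\min F|\le Y$. Therefore

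$$\Delta/2-2Y\le\widetilde F-\min\widetilde F\le3\Delta/2+2Y,$$

and so $\Gamma/2-2Y\le\widetilde\Gamma\le3\Gamma/2+2Y$. Now apply (14).

**(b)** The bound on $w$ follows from the definition of $A$. For the thresholds, let $\hat\theta$ be the lexicographically first minimizer of $L+\sqrt{e_m}(t_++t_-)$. This is our problem with $k$ replaced by $\hat k=k-2\sqrt{e_m}$.

We first show that, for each fixed $\delta\in(0,1]$ and each class $y$, w.h.p.

$$\#\{i:\ y_i=y,\ -\delta\le h_i(\hat\theta)<0\}\ge c\delta m. \tag{15}$$

On Ω, a fresh sample belongs to class $y$ and falls in this strip with probability at least $2c\delta$, for a suitable $c$. Let $Q$ be the event that Ω holds and (15) fails. Add $K$ fresh samples, keeping $\hat k$ fixed. With probability at least $P(Q)(2c\delta)^K$, the event $Q$ holds and all of them fall in the strip.

In that case the added loss terms are non-negative and vanish at $\hat\theta$, so $\hat\theta$ remains the first minimizer. Its strip then contains fewer than $c\delta m+K$ samples, including $K$ specified ones. By exchangeability, this has probability at most $(c\delta+K/m)^K$. Thus $\limsup P(Q)\le2^{-K}$ for every $K$, which proves (15).

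Now work on $A$, and let $\Delta(\theta)\le e_m^{1/3}$. By (4), $\Delta(\hat\theta)\le4B\sqrt{e_m}\le e_m$, so $\|w-\hat w\|\le2r$. At most $Cr^2m/\delta^2$ samples therefore have $|\langle w-\hat w,x_i\rangle|>\delta$. Take $\delta=C_1r^{2/3}$, with $C_1$ so large that this number is at most $c\delta m/4$.

By (5), at least $\hat k/2$ samples of class $y$ have $h_i(\hat\theta)\ge0$. Together with (15), this gives

$$\#\{i:\ y_i=y,\ \langle w,y_ix_i\rangle\le\hat t_y+2\delta\}\ge k/2+c\delta m/2 .$$

Hence the slope of $L$ in $t_y$ is at least $c\delta m/2$ beyond $\hat t_y+2\delta$. Since $\Delta(\theta)=o(m)$, we get $t_y\le\hat t_y+2\delta+o(1)$ for both classes.

On the other hand, the optimality of $\hat\theta$ gives $t_++t_-\ge\hat t_++\hat t_--e_m^{-1/6}$. Thus $|t_y-\hat t_y|\le2\delta+o(1)$. The same bound holds for $\theta^*$, and (b) follows. ∎

**A consequence.** Define $F^\circ$ and $\Gamma^\circ$ from $L^\circ$, and put $A^\circ=\{\Gamma^\circ>e_m\}$. This event is symmetric in the samples $0,\dots,m$. On Ω, (4) gives

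$$0\le F^\circ(w)-F(w)\le B+R+|\langle g_0,w^*\rangle|+|\langle g_0,w-w^*\rangle| .$$

By (8) and (9), part (a) applies. Hence

$$P(A\,\triangle\,A^\circ)\to0. \tag{16}$$

## F. Proof of Lemma 7

Fix $a\in(0,2]$ and put $\vartheta=a/\sqrt\tau$. Following the rotation argument for Gaussian concentration (Pisier, 1986), let

$$H_u=H\cos u+\sqrt\tau\,g_0\sin u,\qquad v_u=H_u-H,\qquad 0\le u\le\vartheta .$$

We estimate $D:=\Phi(H_\vartheta)-\Phi(H)$ in two ways.

*Step 1: a second-moment bound.* The derivative $\dot H_u$ has law $N(0,\tau I_n)$ and is independent of $(F_0,H_u)$. The gradient of Φ is a unit vector. Therefore

$$Z_u:=\langle\nabla\Phi(H_u),\dot H_u\rangle/\sqrt\tau$$

is standard normal and independent of $(F_0,H_u)$. Almost surely, $D=\sqrt\tau\int_0^\vartheta Z_u\,du$.

Let $A_u$ be the event $\{\widetilde\Gamma>e_m\}$ for $\widetilde F=F_0-\langle H_u,\cdot\rangle$. It is independent of $Z_u$. On Ω we have $\|H\|/\tau\le C$, so $v_u$ is within distance $C$ of $a'g_0$, where $a'=\sqrt\tau\sin u\in[0,2]$. By (8), $\Psi(\pm2v_u)=O_P(1)$ uniformly in $u$.

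By (9), Lemma 6(a) applies along any sequence of values of $u$. So $P(A\triangle A_u)\to0$ uniformly, and $E[Z_u^21_A]=P(A)+o(1)$ uniformly. The Cauchy–Schwarz inequality now gives

$$\limsup E_AD^2\le\tau\vartheta^2=a^2. \tag{17}$$

*Step 2: a decomposition.* Let $\Psi_r$ be the maximum in (3) restricted to $\|w-w^*\|\le2r$. It is $2r$-Lipschitz, so the Gaussian Poincaré inequality gives

$$\mathrm{Var}_{g_0}\Psi_r(ag_0)\le16r^2. \tag{18}$$

By (10), w.h.p. on $A$ the functions Ψ and $\Psi_r$ agree at $v_\vartheta$ and at $ag_0$. Taylor expansion shows that

$$\Big\|v_\vartheta-ag_0+\frac{a^2}{2\tau}H\Big\|\to0$$

in probability. Also $\langle H,w^*\rangle/\tau=\chi_0$. Therefore (7) gives

$$D=aZ+d+\xi,\qquad Z=\langle g_0,w^*\rangle,\qquad d=E_{g_0}\Psi_r(ag_0)-\frac{\chi_0a^2}2,$$

where $|\xi|\le Cr+|\Psi_r(ag_0)-E_{g_0}\Psi_r(ag_0)|$ w.h.p. on $A$.

*Step 3: comparison.* Under $P_A$, the variable $Z$ is standard normal and independent of $d$. The vector $(D,Z,d,\xi)$ is tight. By (17) and (18), every subsequential limit in law has $\|D\|_2\le a$ and $\|\xi\|_2\le Cr$. In such a limit,

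$$a^2+E d^2=\|aZ+d\|_2^2\le(a+Cr)^2 .$$

Hence $d=\mathcal O(r^{1/2})$. Using (18) again,

$$\Psi(ag_0)=\chi_0a^2/2+\mathcal O(r^{1/2}).$$

By symmetry, this also holds for $a\in[-2,0)$. Since $\Psi\ge0$, the case $a=1$ gives $\chi-\chi_0=\mathcal O(r^{1/2})$.

Finally, apply the estimate on a grid of mesh at most $r^{1/4}$ containing $0$ and $\pm2$. The errors at its $O(r^{-1/4})$ points sum to $\mathcal O(r^{1/4})$. The function $a\mapsto\Psi(ag_0)$ is monotone on each side of $0$, and $\chi\le C$. The bound therefore extends to all $|a|\le2$. ∎

## G. Proof of Lemma 8

Let ω be $r^{2/3}$ plus the supremum in Lemma 7, so that $\omega=\mathcal O(r^{1/4})$. It suffices to work on the event $\omega\le1$. All bounds below hold w.h.p. on $A$.

Put $q(w)=\langle g_0,w-w^*\rangle$ and $h^*=z-\chi a^*$. Checking the three cases $z\le0$, $0<z<\chi$ and $z\ge\chi$ gives

$$[h^*]^+=a^*h^*,\qquad U_0=\chi a^{*2}/2+a^*h^* .$$

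By Lemma 6(b), every θ with $\Delta(\theta)\le e_m^{1/3}$ satisfies

$$|h_0(\theta)-z+q(w)|\le C\omega. \tag{19}$$

*Upper bound on $U$.* Let $w'$ attain $\Psi(a^*g_0)$, and complete it to θ′ with thresholds that are optimal for $L$. By (10) and (8), $\Delta(\theta')\le\Psi(2g_0)=O_P(1)$, so (19) applies.

The number $q(w')$ is a subgradient of $a\mapsto\Psi(ag_0)$ at $a^*$. Comparing with the values at $a^*\pm\sqrt\omega$ gives $|q(w')-\chi a^*|\le C\sqrt\omega$. Thus $h_0(\theta')\le h^*+C\sqrt\omega$, and

$$\Delta(\theta')=a^*q(w')-\Psi(a^*g_0)\le\chi a^{*2}/2+C\sqrt\omega .$$

It follows that $U\le\Delta(\theta')+[h_0(\theta')]^+\le U_0+C\sqrt\omega$.

*Lower bound on $U$.* We have $\Delta(\theta^\circ)\le U\le[z]^+=O_P(1)$, so (19) applies to $\theta^\circ$. Write $h=h_0(\theta^\circ)$. For $|\sigma|\le1$, use (3) with $v=(a^*+\sigma)g_0$, together with $[h]^+\ge a^*h$. This gives

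$$\begin{aligned}U=\Delta(\theta^\circ)+[h]^+&\ge(a^*+\sigma)(z-h)-\frac\chi2(a^*+\sigma)^2+a^*h-C\omega\\&=U_0+\sigma(h^*-h)-\frac{\chi\sigma^2}2-C\omega .\end{aligned}$$

Combine this with the upper bound. Taking $\sigma=0$ gives $|U-U_0|\le C\omega^{1/2}$. Taking $\sigma=\pm\omega^{1/4}$ gives $|h-h^*|\le C\omega^{1/4}$. Jensen's inequality finishes the proof. ∎

## H. Proof of Lemma 9

Fix $\delta\in(0,1/2]$. We claim that w.h.p. every θ with $|t_\pm|\le B$ satisfies

$$\#\{0\le i\le m:\ |h_i(\theta)|\le\delta\}\le n+\frac{Cm}{\log(1/\delta)}. \tag{20}$$

Take a δ-net of these θ with at most $(C/\delta)^{n+2}$ points. Suppose that some θ has $|h_i(\theta)|\le\delta$ for all $i$ in a set $I$ of size $N$. By the operator norm bound, some net point θ′ then has $\|(h_i(\theta'))_{i\in I}\|\le C\delta\sqrt m$.

For fixed θ′ and $I$, this vector has a density bounded by one. The probability of the last inequality is therefore at most the volume of the ball, which is at most $(C\delta\sqrt{m/N})^N\le C^m\delta^N$. A union bound over θ′ and $I$ gives $C^m\delta^{N-n-2}$. This tends to zero if $N\ge n+C'm/\log(1/\delta)$ with $C'$ large, which proves (20).

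Both $\theta^\circ$ and $A^\circ$ are symmetric in the samples. Hence (16) and (20) imply

$$P_A\big(|h_0(\theta^\circ)|\le\delta\big)\le\kappa+C/\log(1/\delta)+o(1).$$

If $0<z<\chi$, then $z-\chi a^*=0$. By Lemma 8 and Markov's inequality,

$$\pi\le P_A\big(|h_0(\theta^\circ)|\le\delta\big)+Cr^{1/16}/\delta+o(1).$$

Take $\delta=r^{1/32}$. ∎

## I. Proof of Lemma 10

Let $\alpha_0,\dots,\alpha_m$ and λ be the multipliers (5) of $L^\circ$ at $\theta^\circ$. Since $\lambda=\min L^\circ\ge k\phi^*$, we have $\nu\varepsilon\le\lambda/m\le C$ w.h.p.

*Step 1: the multiplier is a derivative.* Let $I=\{i:h_i(\theta^\circ)=0\}$, and suppose that $I$ meets $j$ classes. The vectors $\nabla_\theta h_i$, $i\in I$, are supported on $n+j$ coordinates. By general position, their rank is almost surely $\min(|I|,n+j)$. They are all orthogonal to $\theta^\circ$, and $w^\circ\ne0$. So their rank is less than $n+j$, and they are linearly independent. The vector $(w^\circ,0,0)$ is not orthogonal to $\theta^\circ$, so it lies outside their span. The multipliers are therefore unique, and they permute with the samples.

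Replace $g_0$ by $g_0+\sigma v$. For small σ, the implicit function theorem gives a smooth feasible curve $\theta(\sigma)$ through $\theta^\circ$ on which $h_i=0$ for all $i\in I$. The other $h_i$ keep their signs. As in (6), the perturbed objective along this curve equals

$$\lambda\langle w(\sigma),w^\circ\rangle-\sigma\alpha_0\langle w(\sigma),v\rangle=\lambda-\sigma\alpha_0\langle w^\circ,v\rangle+o(\sigma).$$

This bounds the perturbed minimum from above, with equality at $\sigma=0$. Since $U$ is Lipschitz in $g_0$, we conclude that almost surely

$$\nabla_{g_0}U=-\alpha_0w^\circ. \tag{21}$$

*Step 2: a lower bound from the optimality conditions.* Put

$$S=\sum_{i=0}^mg_i,\qquad X_i=-\langle g_i,S-g_i\rangle/k .$$

Take the inner product of the last equation in (5) with $S$, and divide by $km$:

$$\frac1m\sum_i\alpha_iX_i=\sum_i\frac{\alpha_i}k\cdot\frac{\|g_i\|^2+\langle\mu_i,S\rangle}m+\frac\lambda m\cdot\frac{\langle w^\circ,S\rangle}k. \tag{22}$$

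The weights $\alpha_i/k$ sum to one. By Gaussian tail bounds, $\|g_i\|^2/m\to\kappa$ and $\langle\mu_i,S\rangle/m\to0$ in probability, uniformly in $i$. So the first term on the right tends to κ.

W.h.p. on $A$, we have $\|w^\circ-w^*\|\le2r$, and hence $\langle w^\circ,S\rangle/k\ge\chi_0-Cr$. The second term on the right is then at least $\nu\varepsilon\chi-C(\chi-\chi_0)-Cr$.

The left side of (22) is bounded in $L^2$, so events of vanishing probability do not affect its limiting expectation. By (16) and exchangeability, its expectation under $P_A$ is $E_A[\alpha_0X_0]+o(1)$. Lemma 7 therefore gives

$$E_A[\alpha_0X_0]\ge\kappa+\nu\varepsilon E_A\chi-Cr^{1/2}-o(1). \tag{23}$$

*Step 3: an upper bound from integration by parts.* Condition on everything except $g_0$. Let $\zeta=-\langle g_0,w^*\rangle$, and let ∂ denote the derivative in $g_0$ in the direction $-w^*$. Then $z-\zeta$ is constant, and by (21),

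$$\partial X_0=\chi_0,\qquad\partial U_0=a^*,\qquad\partial U=\alpha_0\langle w^\circ,w^*\rangle .$$

Gaussian integration by parts, applied to $(U-U_0)X_0$, yields

$$E_A\big[X_0(\alpha_0\langle w^\circ,w^*\rangle-a^*)\big]=E_A\big[(U-U_0)(\zeta X_0-\chi_0)\big]. \tag{24}$$

Both $U$ and $U_0$ lie in $[0,[z]^+]$. Hence $|U-U_0|\le(1+|z|)\min(|U-U_0|,1)$. On $A$, the variables $z,\zeta,X_0$ are conditionally Gaussian, with means and variances bounded by $C$. By Lemma 8 and the Cauchy–Schwarz inequality, the right side of (24) is at most $Cr^{1/16}+o(1)$.

Replacing $\langle w^\circ,w^*\rangle$ by $1$ changes the left side by at most $Cr^2+o(1)$. Thus

$$E_A[\alpha_0X_0]\le E_A[a^*X_0]+Cr^{1/16}+o(1). \tag{25}$$

The conditional mean of $X_0$ given ζ is $\chi_0\zeta$, so $E_{g_0}[a^*X_0]=\chi_0E_{g_0}[\zeta a^*]$. If $\chi_0>0$, then $a^*$ is $z/\chi$ clipped to $[0,1]$. Another integration by parts shows that this expectation equals $P_{g_0}(0<z<\chi)$. If $\chi_0\le0$, it is non-positive, because $a^*$ is non-decreasing in ζ. Hence $E_A[a^*X_0]\le\pi$.

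*Step 4: conclusion.* The conditional density of $z$ is at most one, so $\pi\le E_A\chi$. Combining this with (23) and (25), we obtain

$$\pi\ge\kappa+\nu\varepsilon\pi-Cr^{1/16}-o(1).$$

In particular, $\pi\ge\kappa-Cr^{1/16}-o(1)$. Substituting this into the right side proves the lemma. ∎
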